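# Counterfactual Depth and the Minimax Limits of Model-Free Semi-Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-offline evaluation supplements logged trajectories with expert annotations of counterfactual outcomes. Its existing unbiasedness guarantee for sequential problems needs an annotator who can follow the evaluation policy to the end of the horizon. A realistic annotator can imagine only a few departures from standard practice. We study annotators who can evaluate any plan that starts at a logged history and overrides the behavior policy at most $k$ times. Both policies are known, the action set is finite, and the return lies in $[0,1]$ and may depend on the whole trajectory.

For every transition law and every pair of policies, we bound the minimax error above and below by one explicit functional of clipped importance ratios. The bounds agree exactly in $k$. At a fixed accuracy, they agree up to a constant factor in the number of logged trajectories. In annotation precision, they agree up to a polynomial in the horizon and logarithmic factors. Our estimator does not use the transition law, while the lower bound covers adaptive procedures that know it.

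With polynomial resources, the necessary depth $k$ is the cumulative disagreement between the policies, up to $O(\sqrt{T\log T})$ at horizon $T$. For policies with fixed action probabilities and common support, even unlimited exact annotations of the behavior policy's Q-function leave the exponential cost of offline evaluation unchanged. In the same setting, unbiased annotations with a single *deferred* override reduce that cost to its $2/3$ power, and this exponent is optimal.

## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a new policy from trajectories logged under an old one. Without structural assumptions, it can require a number of trajectories exponential in the horizon. Running the new policy avoids this cost, but in domains such as healthcare that is the very step evaluation is supposed to justify. Tang and Wiens [1] proposed a stage between the two, in which experts annotate logged trajectories with the outcomes they would expect from other actions.

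Their analysis leaves open how much the expert has to know. Their sequential estimator is unbiased if annotations report the Q-function of the *evaluation* policy. They point out that this requires reasoning through a whole sequence of unfamiliar decisions. They therefore also consider annotations of the *behavior* policy's Q-function, which involve one unfamiliar decision, and correct the resulting bias with a fitted model. Later work improves the estimator and the allocation of annotations in contextual bandits [2, 3], where these two kinds of annotation coincide. To our knowledge, the best achievable error was unknown for the realistic kind and for everything between the two.

In this work, we measure an annotator by *depth*: the number of decisions at which an imagined trajectory may override the behavior policy. We assume known policies and bounded returns, and impose no model on how the return depends on the trajectory. Our main result (Theorem 1) bounds the minimax error from both sides in terms of the depth, the number of logged trajectories, the annotation budget and the annotation bias. It holds for each transition law and each pair of policies, with no support condition. The upper bound comes from a new estimator, and the lower bound applies to every adaptive way of questioning the annotator. We then derive exact exponents for policies with fixed action probabilities. We also treat annotators whose quality declines with depth, and pilot studies that allow only a few overrides per patient.

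## 2 Problem Setup

We consider a horizon $T$, a countable state space and a finite action set $\mathcal A$. The *history* at step $t$ is $h_t=(s_1,a_1,\dots,s_t)$, and a trajectory is $\tau=(h_T,a_T)$. A *transition law* specifies the distribution of $s_1$ and of $s_{t+1}$ given $(h_t,a_t)$. An *outcome law* specifies the distribution of the return $J\in[0,1]$ given $\tau$. Markov decision processes (MDPs) with normalized returns are a special case.

The behavior policy $\pi_b$ and the evaluation policy $\pi_e$ are known maps from histories to distributions on $\mathcal A$. We write $P_b,E_b$ and $P_e,E_e$ for their laws and expectations. The goal is to estimate $v(\pi_e)=E_e[J]$. The functions
$$V(h_t)=E_b[J\mid h_t],\qquad Q(h_t,a_t)=E_b[J\mid h_t,a_t],\qquad A=Q-V$$
always refer to the behavior policy.

**Logged data.** We observe $n$ independent pairs $(\tau,J)$ from $P_b$. The importance sampling (IS) ratios are $\rho(a|h)=\pi_e(a|h)/\pi_b(a|h)\in[0,\infty]$ and $\rho_{1:t}=\prod_{u\le t}\rho(a_u|h_u)$, with $0/0=0\cdot\infty=0$.

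**Annotations.** A query consists of a history $h_t$ from the logs and a plan for continuing it.

**Definition 1 (Plan of depth $k$).** At each step $u\ge t$, a fresh proposal $\bar a_u\sim\pi_b(\cdot|h_u)$ is drawn. A *plan* then selects $a_u$, using everything observed so far and its own randomness. The step is an *override* if $a_u\ne\bar a_u$. The plan has *depth* $k$ if it never makes more than $k$ overrides. Its *value* is its expected return from $h_t$.

The behavior-policy annotations of [1] are plans of depth 1 whose only possible override is at the first step. The evaluation-policy annotations of [1] are plans of depth $T$.

**Assumption 1 (Annotation quality).** Conditionally on the query and on everything observed earlier, the annotation $g\in[0,1]$ has mean within $\eta\in[0,1]$ of the plan's value.

A procedure reads the logs, makes $B\ge1$ adaptive queries of depth $k\ge1$, and outputs $\hat v$. For a fixed transition law, its best possible error is
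$$\mathcal R_k(n,B,\eta)=\inf_{\text{procedures}}\ \sup_{\text{outcome laws, annotators}}E\,|\hat v-v(\pi_e)| ,$$
where the annotators satisfy Assumption 1. Budget and bias will enter only through the *precision*
$$\delta=\eta+B^{-1/2}.$$

## 3 Methods

We start with an example that separates the roles of the logs and the annotator. We then define the quantities that govern the general problem and build an estimator from them.

### 3.1 Intuition

Let $\pi_e$ be deterministic, and let $\pi_b$ agree with it with probability $1/2$ at each step. Offline evaluation needs about $2^T$ trajectories. With $2^t$ trajectories, the logs follow $\pi_e$ for only about $t$ steps. An annotation of $Q$ at that point averages over all later behavior, and the effect of following $\pi_e$ can cancel out of this average.

Now ask about two plans from the same point. The first is standard care. The second is standard care with one exception: if it happens to agree with $\pi_e$ until step $u$, play the action of $\pi_e$ at step $u$. The difference of their values isolates the advantage of $\pi_e$ at step $u$, multiplied by about $2^{-(u-t)}$. Summing these advantages recovers the missing value. This takes about $4^{T-t}$ unbiased annotations, so the two costs balance at $t=2T/3$.

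A deeper annotator can spend $k-1$ further overrides on steering the imagined trajectory toward $\pi_e$. For general stochastic policies, the difficulty is to steer nearly optimally without knowing which states lie ahead.

### 3.2 Importance Ratios with Overrides

**Definition 2 (Clipped ratio).** For a history $h$ and $\lambda\ge0$, let
$$\phi_\lambda(a|h)=\min\{\max\{\rho(a|h),c_\lambda\},C_\lambda\},\qquad C_\lambda=e^\lambda c_\lambda ,$$
where $c_\lambda=c_\lambda(h)$ is the largest positive number for which $\sum_a\pi_b(a|h)\phi_\lambda(a|h)\le1$.

Lemma 8 shows that this sum then equals 1. The parameter $\lambda$ will act as the price of an override.

**Definition 3 (Override ratio).** For an integer $j\ge0$,
$$\rho^{[j]}_{t:u}=\sup_{\lambda\ge0}\ \frac{e^{-\lambda j}}{(1+\lambda)^2}\prod_{v=t}^{u}\phi_\lambda(a_v|h_v).$$

*Remark.* The override ratio is at least 1, since $\phi_0=1$. It measures the distribution shift that remains after $j$ overrides. The factor $(1+\lambda)^{-2}$ only pays for a union bound. If it is dropped and $\pi_e$ is deterministic, then along the trajectories of $\pi_e$ the ratio is the reciprocal of the Chernoff bound on the probability of at most $j$ disagreements.

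**Definition 4 (Uncovered mass).** For $N,M\ge1$, with $\min\emptyset=\infty$, let
$$\zeta=\min\{t:\rho_{1:t}>N\},\qquad \xi=\min\{u\ge\zeta:\rho^{[k-1]}_{\zeta:u}>M\}.$$
Let $\Delta_u$ be the total variation (TV) distance between the laws of $\tau$ under $P_e$ and $P_b$ given $(h_u,a_u)$. The *uncovered mass* is
$$U_k(N,M)=E_e\big[\mathbf 1\{\xi\le T\}\,\Delta_\xi\big].$$

The logs lose the trajectory at step $\zeta$, and the annotator loses it at step $\xi$. The factor $\Delta_\xi$ measures how much the policies still differ afterwards.

### 3.3 Steered Importance Sampling

**Definition 5 (Steering plan).** Fix $j\ge0$ and $L\ge0$. Let $\nu$ be a unit mass at 0 plus $T$ times Lebesgue measure on $[0,L]$. The plan draws $\lambda$ once from $\nu/(1+TL)$ and then applies the following rule at each step:

- keep the proposal $\bar a$ with probability $\min\{1,\rho(\bar a|h)/c_\lambda\}$;
- otherwise, play $a$ with probability proportional to $(\pi_e(a|h)-C_\lambda\pi_b(a|h))_+$.

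After $j$ overrides it keeps every proposal.

For a segment $(a_t,\dots,s_u,a_u)$ that $\pi_e$ can produce from $h_t$, let $\ell_{t:u}$ be its probability under the steering plan divided by its probability under $\pi_e$. The empty segment has $\ell=1$. Transition probabilities cancel in this ratio, so it is determined by the two policies.

Take $j=k-1$, $L=|\ln\delta|$ and $K=(1+TL)(1+L)^2M$, and put
$$\omega_t=\rho_{1:t-1}\mathbf 1\{\zeta\ge t\},\qquad x_t=P_e(\zeta=t\mid h_t),\qquad I_{t,u}=\mathbf 1\{\zeta=t,\ \xi\ge u\}.$$
None of these involves the transition law. For $u\ge t$, the indicator $I_{t,u}$ is a function of $(h_u,a_u)$.

We use two plans from $h_t$. Both steer during steps $t,\dots,u-1$ and follow $\pi_b$ after step $u$. At step $u$, the plan $\sigma^-_{t,u}$ keeps the proposal. The plan $\sigma^+_{t,u}$ draws $a\sim\pi_e(\cdot|h_u)$ and plays it with probability
$$I_{t,u}(h_u,a)\,\min\{1,\,1/(K\ell_{t:u-1})\},$$
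keeping the proposal otherwise. This probability is set to zero after a segment that $\pi_e$ cannot produce. Both plans have depth $k$.

**Definition 6 (Steered IS, S-IS).** Let $\Omega=\frac1n\sum_{i=1}^n\sum_{t=1}^T\omega_t^{(i)}$. For each of the $B$ queries:

1. Draw $(i,t)$ with probability proportional to $\omega_t^{(i)}$.
2. Draw $u$ uniformly from $\{t,\dots,T\}$, and draw a fair sign $\pm$.
3. Obtain an annotation $g$ of $\sigma^\pm_{t,u}$ at $h_t^{(i)}$, and record $Y=\pm2\Omega(T-t+1)Kg$.

With $\bar Y$ the average of the records,
$$\hat v^{\text{S-IS}}=\frac1n\sum_{i=1}^n\Big(\omega^{(i)}_{T+1}+\sum_{t=1}^T\omega_t^{(i)}x_t^{(i)}\Big)J^{(i)}+\bar Y .$$

## 4 Theoretical Analyses

We first state the general bounds, then compute their consequences and give extensions. Complete proofs are in the appendix.

### 4.1 Minimax Error at Every Depth

**Theorem 1 (Minimax error).** *In the setting of Section 2, for every transition law, every pair of policies, every $k\ge1$ and all $N,M\ge1$,*
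$$\frac1{16}\,U_k\Big(4n,\frac{12T^2}{\delta}\Big)\ \le\ \mathcal R_k(n,B,\eta)\ \le\ U_k(N,M)+5\sqrt{\frac Nn}+3T^3M\delta\,(1+|\ln\delta|)^3 .$$
*The upper bound is achieved by S-IS.*

*Proof sketch.* Under any plan, the product of clipped ratios is a supermartingale once each override is charged a factor $e^{-\lambda}$. A plan is therefore unlikely to reach $\xi$ with an override to spare. For the lower bound, we perturb the return after $\xi$ by a function with mean zero under $\pi_b$. The logs rarely see this perturbation, and a plan with no overrides left averages it to zero.

For the upper bound, a differential inequality in $\lambda$ shows that the steering plan makes almost every segment with a small override ratio sufficiently likely. The last override then extracts an importance-weighted advantage from the scalar annotations. These advantages sum to the value of following $\pi_e$ through step $\xi$. ∎

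Taking $N=4n$ and $M=12T^2/\delta$ in the upper bound, with larger resources, shows in what sense the bounds match.

**Corollary 2 (Near-optimality of S-IS).** *Fix $(n,B,\eta)$ and $\epsilon\in(0,1)$. Give S-IS the same depth $k$, at least $100n/\epsilon^2$ trajectories, and a precision $\delta'$ with $36T^5\delta'(1+|\ln\delta'|)^3\le\epsilon\delta$. Then, for every transition law, its error is at most $16\,\mathcal R_k(n,B,\eta)+2\epsilon$.*

The same argument settles the behavior-policy annotations of [1]. Let $\mathcal R_Q$ be the minimax error when queries may only ask for $Q(h_t,a)$ at logged histories. Let $U_Q(N)=E_e[\mathbf 1\{\zeta\le T\}\Delta_\zeta]$.

**Theorem 3 (Behavior-policy annotations).** *For every transition law, every pair of policies and every $N\ge1$,*
$$\tfrac1{16}U_Q(4n)\ \le\ \mathcal R_Q(n,B,\eta)\ \le\ U_Q(N)+5\sqrt{N/n}+2T\delta .$$
*The lower bound also holds if $Q$ is revealed exactly at every logged history for every action.*

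*Remark.* With no annotations, the first term of S-IS has error at most $P_e(\zeta\le T)+5\sqrt{N/n}$. Behavior-policy annotations only insert the factor $\Delta_\zeta$. In a bandit this factor is zero, so they remove the coverage problem entirely. When many disagreements remain after $\zeta$, it is close to one.

### 4.2 Thresholds and Exact Exponents

Let $m(\tau)=\sum_t\mathrm{TV}(\pi_e(\cdot|h_t),\pi_b(\cdot|h_t))$ be the *cumulative disagreement*. The following bound is coarser than Theorem 1, but it remains informative when the annotation bias is a small constant.

**Proposition 4 (Depth threshold).** *Let $x>0$ satisfy $\epsilon_x:=e^{-2x^2/T}\le\min\{1/(4n),\delta/2\}$. Then*
$$\tfrac1{16}\big(P_e(m>k+3x)-\epsilon_x\big)\ \le\ \mathcal R_k\ \le\ P_e(m>k-x)+\epsilon_x+\delta+n^{-1/2}.$$

If $n$ and $1/\delta$ are polynomial in $T$, we may take $x=O(\sqrt{T\log T})$. Below this threshold in depth, Theorem 1 gives the exact exponential trade-off in the following setting.

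**Corollary 5 (Exact exponents).** *Fix distributions $p\ne q$ on $\mathcal A$ with $q\ll p$. Suppose that at every history $(\pi_b,\pi_e)$ equals $(p,q)$ up to a relabeling of the actions. The transition laws are arbitrary. Put*
$$D=\mathrm{KL}(q\|p),\qquad \mathcal I(z)=\min\{\mathrm{KL}(p'\|p):\mathrm{TV}(p',q)\le z\}.$$
*Let $T\to\infty$ with $k\ge1$ and*
$$\frac{\ln n}T\to\alpha\in(0,D),\qquad \frac{\ln(1/\delta)}T\to\beta\in(0,\infty),\qquad \frac kT\to\kappa .$$
*Write $y=1-\alpha/D$. Then:*

1. *If $y\,\mathcal I(\kappa/y)<\beta$, then $\mathcal R_k\to0$.*
2. *If $y\,\mathcal I(\kappa/y)>\beta$, then $\liminf\mathcal R_k\ge1/16$.*
3. *For every $\beta$, $\liminf\mathcal R_Q\ge1/16$.*

*Remark.* This setting includes behavior policies that are $\epsilon$-greedy around a deterministic $\pi_e$. Offline evaluation needs $e^{(D+o(1))T}$ trajectories, and by item 3 so does evaluation with behavior-policy annotations. Now take $k=1$, $\eta=0$ and $B=n$. Then $\kappa=0$ and $\beta=\alpha/2$, so the condition in item 1 is $D-\alpha<\alpha/2$. The optimal total cost $n+B$ is therefore
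$$e^{(2D/3+o(1))T}.$$
No depth $k=o(T)$ improves this exponent.

### 4.3 Extensions

**Annotation quality that depends on depth.** Suppose that a query of depth $k\in\{1,\dots,T\}$ costs $\chi_k>0$ and has bias at most $\eta_k$, and that the total cost is at most $B$. Let $\delta_k=\eta_k+\sqrt{\chi_k/B}$. For positive levels $\mathbf M=(M_1,\dots,M_T)$, let $\xi_k$ be the time $\xi$ of Definition 4 at depth $k$ and level $M_k$. Define $U(N,\mathbf M)$ as before, with $\xi=\max_k\xi_k$.

**Pilot studies.** Suppose instead that there are no logs or annotators. We run $B$ real episodes, each under an adaptively chosen plan of depth $k\ge0$, and observe their trajectories and returns. Depth 0 is offline evaluation, and depth $T$ is online evaluation.

**Theorem 6.** *The following hold for every transition law and every pair of policies.*

*(a) With depth-dependent quality, if $N\ge1$ and some $M_k\ge1$, the minimax error $\mathcal R$ satisfies*
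$$\tfrac1{16}U\big(4n,(12T^2/\delta_k)_k\big)\le\mathcal R\le U(N,\mathbf M)+5\sqrt{N/n}+4T^{7/2}\sum_{k:M_k\ge1}M_k\delta_k(1+|\ln\delta_k|)^3 .$$

*(b) For a pilot study and any $M\ge1$, the minimax error $\mathcal R$ satisfies*
$$\tfrac14P_e\big(\rho^{[k]}_{1:T}>12TB\big)\le\mathcal R\le P_e\big(\rho^{[k]}_{1:T}>M\big)+2\sqrt{TM(1+\ln B)^3/B}\,.$$

### 4.4 Practical Implications

**Where to annotate and what to ask.** S-IS relies on the logs until the cumulative ratio exceeds a level of order $n$, and on the annotator from then on. Its steering overrides replace proposals that $\pi_e$ strongly disfavors with actions that $\pi_e$ strongly favors. By Corollary 2, no adaptive design improves on this rule by more than the stated factors.

**Correcting behavior-policy annotations.** The correction in [1] fits a model of the environment. Theorem 3 shows that a correction of this kind needs structural assumptions. Without them, it cannot avoid an error of order $U_Q(4n)$.

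**State coverage does not suffice.** Tang and Wiens suggest combining annotations with marginalized IS [17], which benefits from bounded state-occupancy ratios. The next result shows that the Markov property and bounded ratios do not by themselves remove the barrier.

**Proposition 7.** *Let $\mathcal A=\{0,1\}$. Let $\pi_e$ always play 1, and let $\pi_b$ play 1 with probability $p_1\in(0,1)$. Suppose that some $t\in\{1,\dots,T-1\}$ satisfies*
$$np_1^t\le\tfrac14,\qquad \sqrt B\,\Pr\big(\mathrm{Bin}(T-t,1-p_1)\le k\big)\le\tfrac14 .$$
*Then there is a family of finite MDPs with large state spaces and unknown transitions on which every procedure of depth $k$ has worst-case error at least $1/8$. The annotators are unbiased. In each MDP, the state occupancy of every policy at every step is at most $2/(1-p_1)$ times that of $\pi_b$.*

## 5 Related Work

Tang and Wiens [1] introduced semi-offline evaluation and built their estimators on per-decision IS [5]. Mandyam et al. [2] use imperfect annotations in doubly robust estimators, and Xiang et al. [3] allocate a budget across annotation sources. Both study contextual bandits. Chae et al. [4] optimize annotation in sequential problems, but their annotations recover missing states and rewards of factual trajectories.

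Without annotations, Chatterjee and Diaconis [6] relate the sample size of IS to the typical size of the importance ratio. Minimax bounds for OPE in bandits appear in [7, 8]. The override ratio extends this picture to procedures that can alter $k$ decisions. Our decomposition into advantages is a stopped form of the performance difference lemma [9]. Zhao and Qin [10] also use policies that keep or replace a behavior action, as a device for offline evaluation under linear realizability.

Two-sided clipping of likelihood ratios is due to Huber [11], and Saha and Ramdas [12] normalize clipped ratios to obtain supermartingales under contamination. Changing a bounded number of steps of a random process is the model of Lichtenstein, Linial and Saks [13]. Etesami, Mahloujifar and Mahmoody [14] steer such a process into a target set using multiplicative thresholds and access to the process. Our steering plan must instead cover a target distribution without knowing the transitions. The scale in Proposition 4 is the one familiar from concentration in Hamming distance [14, 15]. Lemma 10 uses a derivative formula of the kind due to Margulis and Russo [16].

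Proposition 7 hides a latent state behind many observations, as in [18, 19]. Jajoo [20] uses a similar reset mechanism for an offline lower bound under history-dependent logging.

## 6 Discussion & Conclusion

We have bounded the minimax error of semi-offline evaluation at every annotation depth, for known policies and unrestricted bounded outcomes. Both bounds are given by the part of the evaluation policy that lies beyond the combined reach of the logs and the annotator.

The results have several limitations.

- Depth counts overrides and ignores how hard a plan is to describe. This strengthens the lower bounds, but the plans used by S-IS may suit a model better than a person. We report no experiments.
- The bounds in Theorem 1 differ by a factor $T^5$, up to logarithms, in the precision.
- The $2/3$ exponent is proved for unbiased annotations. By Corollary 5, any gain in the exponent at depth $o(T)$ requires exponentially small bias.
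- Small state spaces or correct function classes can allow lower error than our bounds.

Finding the corresponding characterization under such structure, or with an unknown behavior policy, remains open.

## A Extended Theoretical Analyses

We use two standard facts. Ville's inequality says that a nonnegative supermartingale started at 1 ever reaches $z>0$ with probability at most $1/z$. Le Cam's bound says that if two problems have values $d$ apart and transcript laws within TV distance $1/2$, then every estimator has expected error at least $d/4$ on one of them.

### A.1 What Overrides Can and Cannot Reach

**Lemma 8 (Clipping).** *At every history, $c_\lambda$ exists, $c_\lambda\le1\le C_\lambda$, and $\sum_a\pi_b(a)\phi_\lambda(a)=1$. The function $c_\lambda$ is nonincreasing and $C_\lambda$ is nondecreasing. Each of $\ln c_\lambda$, $\ln C_\lambda$ and $\ln\phi_\lambda(a)$ is 1-Lipschitz in $\lambda$.*

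*Proof.* The sum $\sum_a\pi_b(a)\min\{\max\{\rho(a),c\},e^\lambda c\}$ is continuous and nondecreasing in $c$, and lies in $[c,e^\lambda c]$. This gives the first three claims.

With the lower endpoint $c$ fixed, the sum is nondecreasing in $\lambda$, so $c_\lambda$ is nonincreasing. With the upper endpoint $e^\lambda c$ fixed, it is nonincreasing in $\lambda$, so $C_\lambda$ is nondecreasing. Since $\ln C_\lambda-\ln c_\lambda=\lambda$, both logarithms are 1-Lipschitz. Minima and maxima preserve this property. ∎

**Lemma 9 (Barrier).** *Run any plan from any history $h_t$, and fix $t'\ge t$, $j\ge0$ and $M>0$. With probability at least $1-6T/M$, there is no $u\ge t'$ such that $\rho^{[j]}_{t':u}>M$ and at most $j$ of the steps $t',\dots,u$ are overrides.*

*Proof.* Let
$$X_u(\lambda)=\prod_{v=t'}^u\phi_\lambda(a_v|h_v)\,e^{-\lambda\mathbf 1\{a_v\ne\bar a_v\}}.$$
At an override, the factor is at most $e^{-\lambda}C_\lambda=c_\lambda\le\phi_\lambda(\bar a_v|h_v)$. So every factor is at most $\phi_\lambda(\bar a_v|h_v)$, whose conditional mean is 1. Hence $X(\lambda)$ is a nonnegative supermartingale started at 1.

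Suppose a step $u$ as in the statement exists. Choose $\lambda$ for which the expression in Definition 3 exceeds $M$, and round it down to $\lambda_i=i/T$. By Lemma 8, rounding reduces the product of clipped ratios by a factor of at most $e$. Thus $X_u(\lambda_i)>M(1+\lambda_i)^2/e$. By Ville's inequality and a union bound, this has probability at most
$$\frac eM\sum_{i\ge0}(1+i/T)^{-2}\le\frac{e(1+T)}M\le\frac{6T}M .\qquad∎$$

**Lemma 10 (Steering).** *Let $M\ge1$, $L\ge0$ and $K=(1+TL)(1+L)^2M$. For the steering plan with parameters $j$ and $L$, every $h_t$, and every $u\ge t-1$,*
$$E_e\Big[\mathbf 1\{\rho^{[j]}_{t:u}\le M\}\,(1-K\ell_{t:u})_+\ \Big|\ h_t\Big]\le M(1+L)^2e^{-L}.$$

*Proof.* The empty segment is trivial because $K\ge1$. First fix $\lambda$ and remove the cap on overrides.

*One step.* At a given history write $p=\pi_b$ and $q=\pi_e$. Both $\phi_\lambda p$ and $q$ are probability distributions, so
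$$z:=\sum_a(c_\lambda p(a)-q(a))_+=\sum_a(q(a)-C_\lambda p(a))_+ .\tag{1}$$
The rule overrides with probability $z/c_\lambda$. It therefore plays $a$ by an override with probability $(q(a)-C_\lambda p(a))_+/c_\lambda$.

For $q(a)>0$, let $\theta(a)=(1-C_\lambda/\rho(a))_+$. Checking the cases $\rho<c_\lambda$, $c_\lambda\le\rho\le C_\lambda$ and $\rho>C_\lambda$ gives
$$\Pr(a,\text{ no override})=\frac{q(a)(1-\theta(a))}{\phi_\lambda(a)},\qquad \Pr(a,\text{ override})=\frac{q(a)\,\theta(a)\,e^\lambda}{\phi_\lambda(a)} .$$

*A segment.* Fix a segment $w$ that $\pi_e$ can produce from $h_t$, and write $\theta_v(\lambda)$ for the value of $\theta$ at its step $v$. Let $\Phi_\lambda=\prod_v\phi_\lambda(a_v|h_v)$. Let $Z_\lambda$ be a sum of independent variables $Z_{\lambda,v}\sim\mathrm{Bernoulli}(\theta_v(\lambda))$. Multiplying the one-step formulas gives
$$\Pr\nolimits_\lambda(w,\ i\text{ overrides})=P_e(w|h_t)\,\frac{e^{\lambda i}\Pr(Z_\lambda=i)}{\Phi_\lambda}.\tag{2}$$

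The cap does not affect runs with at most $j$ overrides. If $\rho^{[j]}_{t:u}\le M$, then $\Phi_\lambda\le M(1+L)^2e^{\lambda j}$ for all $\lambda\le L$. Use (2) for all $i\le j$ at $\lambda=0$, where $\Phi_0=1$, and for $i=j$ at $\lambda>0$. Integrating against $\nu$ gives
$$K\ell_{t:u}\ \ge\ \Pr(Z_0\le j)+T\int_0^L\Pr(Z_\lambda=j)\,d\lambda .\tag{3}$$

*Varying the price.* By Lemma 8, the function $1-\theta_v=\min\{1,C_\lambda/\rho\}$ is Lipschitz in $\lambda$, with $0\le-\theta_v'\le1-\theta_v$ almost everywhere. Hence $F(\lambda)=\Pr(Z_\lambda\le j)$ is absolutely continuous, and almost everywhere
$$F'(\lambda)=\sum_v(-\theta_v')\Pr(Z_\lambda-Z_{\lambda,v}=j)\le\sum_v\Pr(Z_\lambda=j,\ Z_{\lambda,v}=0)\le T\Pr(Z_\lambda=j).$$
So the right side of (3) is at least $F(L)$. It follows that $(1-K\ell_{t:u})_+\le\Pr(Z_L>j)$ whenever $\rho^{[j]}_{t:u}\le M$.

*The remainder.* For such a segment and any $i>j$, identity (2) at $\lambda=L$ gives
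$$P_e(w|h_t)\Pr(Z_L=i)\le M(1+L)^2e^{-L}\,\Pr\nolimits_L(w,\ i\text{ overrides}).$$
Summing over these segments and over $i>j$ completes the proof. ∎

### A.2 Upper Bound in Theorem 1

Let $\bar\pi$ follow $\pi_e$ through step $\xi$ and $\pi_b$ afterwards. Conditioning on $(h_\xi,a_\xi)$ shows that
$$|v(\bar\pi)-v(\pi_e)|\le U_k(N,M).\tag{4}$$

*Decomposition.* Define
$$G_t(h_t)=\sum_{u=t}^TE_e\big[I_{t,u}\,A(h_u,a_u)\mid h_t\big].$$
For $u>t$, the indicator $I_{t,u}$ is determined by $(h_{u-1},a_{u-1})$. Given that pair, $V(h_u)$ has mean $Q(h_{u-1},a_{u-1})$. The sum therefore telescopes to
$$G_t=E_e\big[\mathbf 1\{\zeta=t\}\big(Q(h_{\xi\wedge T},a_{\xi\wedge T})-V(h_t)\big)\mid h_t\big].$$
In particular $|G_t|\le x_t$.

On $\{\zeta\ge t\}$, a trajectory of $\pi_e$ has only finite ratios before step $t$. Hence $E_b[\omega_tf(h_t)]=E_e[\mathbf 1\{\zeta\ge t\}f(h_t)]$ for bounded $f$, and likewise for $\omega_{T+1}$ and functions of $(\tau,J)$. Using $E_b[J|h_t]=V(h_t)$, we find that
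$$X=\omega_{T+1}J+\sum_{t=1}^T\omega_t(x_tJ+G_t)$$
has mean
$$E_bX=E_e\big[\mathbf 1\{\zeta>T\}J+\mathbf 1\{\zeta\le T\}Q(h_{\xi\wedge T},a_{\xi\wedge T})\big]=v(\bar\pi).$$

*Error from the logs.* Put $S=\sum_t\omega_tx_t$. Then $E_bS=P_e(\zeta\le T)\le1$, and
$$E_b\Big[\sum_{t'\ge t}\omega_{t'}x_{t'}\ \Big|\ h_t\Big]=\omega_tP_e(\zeta\le T\mid h_t)\le N .$$
Expanding the square gives $E_bS^2\le2N$. Also $E_b\omega_{T+1}^2\le N$. Since $|X|\le\omega_{T+1}+2S$, we get $E_bX^2\le18N$. Thus
$$E\Big|\frac1n\sum_iX^{(i)}-v(\bar\pi)\Big|\le5\sqrt{N/n}.\tag{5}$$

*Error from steering.* The plans $\sigma^\pm_{t,u}$ differ only at step $u$, and both follow $\pi_b$ afterwards. Changing measure from the steering plan to $\pi_e$ gives
$$K\big(\mathrm{value}(\sigma^+_{t,u})-\mathrm{value}(\sigma^-_{t,u})\big)=E_e\big[I_{t,u}\min\{K\ell_{t:u-1},1\}\,A(h_u,a_u)\mid h_t\big].$$
Let $\tilde G_t$ be the sum of these quantities over $u\ge t$.

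If $I_{t,u}=1$, then $\rho^{[k-1]}_{t:u-1}\le M$. Moreover $|A|\le1$ and $e^{-L}\le\delta$. Lemma 10 therefore gives $|\tilde G_t-G_t|\le TM(1+L)^2\delta$. Since $E_b\omega_t\le1$,
$$E_b\sum_t\omega_t|\tilde G_t-G_t|\le T^2M(1+L)^2\delta.\tag{6}$$

*Error from the annotator.* Condition on the logs. Each record $Y$ is bounded in absolute value by $2\Omega TK$. Given the earlier records, its mean is within $2\Omega TK\eta$ of $\frac1n\sum_{i,t}\omega_t^{(i)}\tilde G_t^{(i)}$. The centered records are martingale differences, and $E\Omega\le T$. Hence
$$E\Big|\bar Y-\frac1n\sum_{i,t}\omega_t^{(i)}\tilde G_t^{(i)}\Big|\le2T^2K(\eta+B^{-1/2})=2T^2K\delta.\tag{7}$$

Adding (4)–(7) and using $K\le T(1+L)^3M$ proves the bound. ∎

### A.3 Lower Bound in Theorem 1

**Lemma 11 (Hidden perturbation).** *Let $\psi$ map trajectories to $[-1,1]$ and vanish on a set $\mathcal G$ with $P_b(\mathcal G)\ge1-1/(4n)$. Suppose that every permitted plan, started at a history of a trajectory in $\mathcal G$, gives $\psi$ a mean of absolute value at most $\delta/2$. Then the minimax error is at least $E_e[\psi]/16$.*

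*Proof.* In the first problem, all returns and annotations are $\mathrm{Bernoulli}(1/2)$. In the second, $J\sim\mathrm{Bernoulli}(1/2+\psi(\tau)/4)$. A plan of value $1/2+\mu$ then receives a Bernoulli annotation with mean $1/2+\mathrm{sign}(\mu)(|\mu|-\eta)_+$. Both annotators satisfy Assumption 1, and the two values of $\pi_e$ differ by $E_e[\psi]/4$.

The logged trajectories have the same law in both problems. With probability at least $3/4$ they all lie in $\mathcal G$. Condition on any such logs. The logged returns then have the same law in both problems.

Every query has $|\mu|\le\delta/8$, so its mean in the second problem is within $B^{-1/2}/8$ of $1/2$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\|\mathrm{Ber}(\frac12))\le4x^2$. The chain rule therefore bounds the divergence of the $B$ adaptive queries by $1/16$.

By Pinsker's inequality, the transcript laws are within TV distance $1/4+\sqrt{1/32}<1/2$. Le Cam's bound finishes the proof. ∎

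Take $N=4n$, $M=12T^2/\delta$ and $\mathcal G=\{\zeta=\infty\}$. Under $P_b$, the process $\rho_{1:t}$ is a nonnegative supermartingale, so $P_b(\mathcal G)\ge1-1/(4n)$.

For each $(h_u,a_u)$, let $\mathcal E(h_u,a_u)$ be the set of its continuations that are more likely under $\pi_e$ than under $\pi_b$. Define
$$\psi(\tau)=\mathbf 1\{\xi\le T\}\Big(\mathbf 1\{\tau\in\mathcal E(h_\xi,a_\xi)\}-P_b\big(\mathcal E(h_\xi,a_\xi)\mid h_\xi,a_\xi\big)\Big).$$
Then $\psi$ vanishes on $\mathcal G$, and $E_e\psi=U_k(N,M)$.

Run a plan of depth $k$ from a history $h_t$ of a trajectory in $\mathcal G$. On every run, $\zeta\ge t$. If the plan has made all $k$ overrides by the end of step $\xi$, it follows $\pi_b$ from then on, and $\psi$ has conditional mean zero.

The mean of $\psi$ is therefore bounded in absolute value by the probability that $\xi\le T$ and at most $k-1$ overrides occur through step $\xi$. Apply Lemma 9 with $j=k-1$ to each of the at most $T$ possible values of $\zeta$. This probability is at most $6T^2/M=\delta/2$, and Lemma 11 gives the lower bound. ∎

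### A.4 Proof of Theorem 3

Repeat both arguments with $\xi$ replaced by $\zeta$.

For the lower bound, let $h_t$ be a history of a trajectory in $\mathcal G$. Then $\zeta\ge t$ on all its continuations, so $E_b[\psi\mid h_t,a]=0$ for every action $a$. Thus $Q(h_t,a)=1/2$ in both problems of Lemma 11. Revealing these values exactly adds no information, and the bound follows.

For the upper bound, only the terms with $u=t$ remain, and no steering is needed. Take $K=1$, always set $u=t$, and record $Y=\pm2\Omega g$. Each plan $\sigma^\pm_{t,t}$ chooses one random action and then follows $\pi_b$. The procedure can draw that action itself and ask for its $Q$-value. Bound (4) becomes $U_Q(N)$, bound (5) is unchanged, (6) vanishes, and (7) becomes $2T\delta$. ∎

### A.5 Proof of Proposition 4

*Upper bound.* At $\lambda=0$, the uncapped steering rule plays exactly $\pi_e$. At each history it overrides with probability $\mathrm{TV}(\pi_e,\pi_b)$. By the Azuma–Hoeffding inequality, it makes more than $k$ overrides with probability at most $P_e(m>k-x)+\epsilon_x$. Capping it at $k$ changes its expected return by at most this amount. Average $B$ annotations of the capped plan at uniformly drawn logged initial states. This estimates its expected return with error at most $\delta+n^{-1/2}$.

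*Lower bound.* Let $\mathcal S_u=\{a:\rho(a|h_u)>1\}$ and
$$W_t=\sum_{u\le t}\big(\mathbf 1\{a_u\in\mathcal S_u\}-\pi_b(\mathcal S_u|h_u)\big).$$
Take $\mathcal G=\{\max_tW_t<x\}$ and $\psi=\mathbf 1\{W_T>k+2x\}$. We apply the maximal Azuma–Hoeffding inequality three times, each time to increments in an interval of length 1.

- Under $\pi_b$, $W$ is a martingale, so $P_b(\mathcal G)\ge1-\epsilon_x$.
- Under a plan of depth $k$, replacing the played actions by the proposals in the indicators gives martingale increments and changes their sum by at most $k$. From a history in $\mathcal G$, the mean of $\psi$ is thus at most $\epsilon_x$.
- Under $\pi_e$, $W_T-m$ is a sum of martingale increments, so $E_e\psi\ge P_e(m>k+3x)-\epsilon_x$.

Lemma 11 completes the proof. ∎

### A.6 Proof of Corollary 5

*The rate function.* Let $f(\lambda)=\sum_aq(a)\ln\phi_\lambda(a)$. We have $\sum_ap(a)\phi_\lambda(a)=1$, and $\ln\phi_\lambda$ has oscillation at most $\lambda$. The Gibbs inequality therefore gives, for every distribution $p'$,
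$$\mathrm{KL}(p'\|p)\ge\sum_ap'(a)\ln\phi_\lambda(a)\ge f(\lambda)-\lambda\,\mathrm{TV}(p',q).$$
Both inequalities are equalities at $p'=\phi_\lambda p$. Indeed, $q-p'$ is then positive only where $\phi_\lambda=C_\lambda$ and negative only where $\phi_\lambda=c_\lambda$. In particular $f\ge0$.

The distance $\mathrm{TV}(\phi_\lambda p,q)$ is the quantity $z$ in (1). It is continuous in $\lambda$ and equals $\mathrm{TV}(p,q)$ at $\lambda=0$. It tends to 0 as $\lambda\to\infty$, because $q\ll p$ and either $c_\lambda\to0$ or $C_\lambda\to\infty$. It follows that
$$\mathcal I(z)=\sup_{\lambda\ge0}\,[f(\lambda)-\lambda z]$$
for $0<z\le\mathrm{TV}(p,q)$. For larger $z$ both sides vanish, and the case $z=0$ follows by letting $\lambda\to\infty$.

Define $\Psi(r)=\sup_\lambda[rf(\lambda)-\lambda\kappa]$, which equals $r\,\mathcal I(\kappa/r)$ for $r>0$. The value $\phi_\lambda(a)$ lies between 1 and $\rho(a)$, so $\ln\phi_\lambda$ is bounded on the support of $q$, uniformly in $\lambda$. Thus $\Psi$ is Lipschitz and nondecreasing.

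*Laws of large numbers.* Under $\pi_e$, the relabeled actions are i.i.d. with law $q$. If $(\ln N)/T\to\alpha'\in(0,D)$, then $\zeta/T\to\alpha'/D$ in probability. The law of large numbers for action counts also gives, uniformly over $t\le u$ and with $r=(u-t+1)/T$,
$$\frac1T\ln\rho^{[k-1]}_{t:u}=\sup_\lambda\Big[rf(\lambda)-\lambda\frac{k-1}T-\frac{2\ln(1+\lambda)}T\Big]+o_P(1)=\Psi(r)+o_P(1).$$
For the last equality, the lower limit follows by fixing $\lambda$. The upper limit is immediate if $\kappa=0$. If $\kappa>0$, the supremum can be restricted to a bounded range of $\lambda$. The convergence is uniform in $r$ because these functions share a Lipschitz constant.

*Conclusion.* Suppose $\Psi(y)<\beta$. Choose $\alpha'\in(0,\alpha)$ and $\beta'$ with $\Psi(1-\alpha'/D)<\beta'<\beta$. With $N=e^{\alpha'T}$ and $M=e^{\beta'T}$, we have $P_e(\xi\le T)\to0$. All three terms in the upper bound of Theorem 1 then tend to 0.

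Suppose $\Psi(y)>\beta$, and take $N=4n$ and $M=12T^2/\delta$. By continuity of $\Psi$, a positive fraction of the horizon remains after $\xi$ with probability tending to 1. Since $p\ne q$, the remaining actions distinguish the two policies, so $\Delta_\xi\to1$ in probability. Hence $U_k\to1$.

The same argument at $\zeta$ gives $U_Q(4n)\to1$, and item 3 follows from Theorem 3. ∎

### A.7 Proof of Theorem 6

*(a), lower bound.* Build $\psi$ as in A.3 at the stopping time $\xi=\max_k\xi_k$. Since $\xi\ge\xi_k$, the tower property shows that $\psi$ has mean zero under $\pi_b$ given $(h_{\xi_k},a_{\xi_k})$. The argument of A.3 then bounds its mean under a plan of depth $k$ by $\delta_k/2$ in absolute value.

In Lemma 11, use the threshold $\eta_k$ for queries of depth $k$. Such a query contributes divergence at most $\chi_k/(16B)$. The total is again at most $1/16$, and the rest of the proof is unchanged.

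*(a), upper bound.* Split $I_{t,u}$ into disjoint indicators according to the least $k$ with $M_k\ge1$ and $\xi_k\ge u$. Such a $k$ exists whenever $I_{t,u}=1$. For $u=t$ this holds by hypothesis. For $u>t$ it holds because $M_k<1$ forces $\xi_k=\zeta$.

Estimate the $k$th part as in Definition 6, using $L=|\ln\delta_k|$ and $B_k=\lfloor B/(T\chi_k)\rfloor$ queries. If $B_k=0$ for a depth in use, then $\delta_k>T^{-1/2}$ and the claimed bound exceeds 1. Otherwise $\eta_k+B_k^{-1/2}\le\sqrt{2T}\,\delta_k$.

Bounds (4) and (5) carry over. For each depth in use, (6) and (7) add up to at most $(1+2\sqrt2)\,T^{7/2}M_k\delta_k(1+L)^3$. Summing over depths gives the claim.

*(b), lower bound.* Compare $J\equiv0$ with $J=\mathbf 1\{\rho^{[k]}_{1:T}>12TB\}$. By Lemma 9, each episode meets this event with probability at most $1/(2B)$. The two transcripts can therefore be coupled to agree with probability at least $1/2$. Apply Le Cam's bound.

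*(b), upper bound.* Run the steering plan with $j=k$ and $L=\ln B$, and average
$$\mathbf 1\{\rho^{[k]}_{1:T}\le M\}\,\min\{K,1/\ell_{1:T}\}\,J ,$$
taking this to be zero on trajectories that $\pi_e$ cannot produce. Each term lies in $[0,K]$ and has mean at most 1, so its variance is at most $K$. By Lemma 10, the bias is at most $P_e(\rho^{[k]}_{1:T}>M)+K/B$.

If $K\le B$, then $K/B+\sqrt{K/B}\le2\sqrt{K/B}$, and $K\le TM(1+\ln B)^3$ gives the claim. If $K>B$, the claimed bound exceeds 1. ∎

### A.8 Proof of Proposition 7

*Construction.* Each step has $2Z$ states, split into two halves of *type* 0 and *type* 1. The initial state is uniform on type $\vartheta\in\{0,1\}$. Action 1 leads to a uniform state of the same type. Action 0 leads to a uniform state of either type. The return is $\mathrm{Bernoulli}(1/4+\mathrm{type}(s_T)/2)$, so $v(\pi_e)=1/4+\vartheta/2$. The annotator runs the plan once and reports its return, which is unbiased.

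Every policy visits each state with probability at most $1/Z$. After the first step, $\pi_b$ visits each state with probability at least $(1-p_1)/(2Z)$. At the first step all policies have the same occupancy. This gives the stated occupancy bound.

*Removing the labels.* Draw the splits independently and uniformly. The logs and the annotator together draw at most $n+B$ states at each step. Given all earlier states and their types, a new draw repeats an earlier state with probability at most $(n+B)/Z$, and is otherwise uniform on the unseen states.

As $Z\to\infty$, uniformly over procedures, the transcript law therefore approaches in TV that of an ideal process in which every state label is uniform and independent of the types. It suffices to show that $\vartheta=0$ and $\vartheta=1$ are within TV distance $0.46$ in the ideal process.

*The ideal process.* Reveal to the procedure the types of all logged states that come after an action 0. These types do not depend on $\vartheta$. With probability at least $1-np_1^t\ge3/4$, every logged trajectory has a 0 among its first $t$ actions. Condition on such logs. The logged returns do not depend on $\vartheta$. Neither do the answers to queries at histories that contain a 0.

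Every other query starts at a step no later than $t$. Its answer has mean $1/2\pm r/4$, with the sign given by $\vartheta$. Here $r$ is the probability that the plan plays only 1s through step $T-1$. That requires at most $k$ of the proposals to be 0, so $r\le1/(4\sqrt B)$.

The divergence of each answer is at most $(r/2)^2/(3/16)=4r^2/3$, so the total is at most $1/12$. The TV distance is then at most $1/4+\sqrt{1/24}<0.46$. The two values of $\pi_e$ are $1/2$ apart, so for large $Z$ Le Cam's bound gives error at least $1/8$. ∎
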